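# Connected Subgraph Polytopes: Compact Formulations for Bounded Independence and Asteroidal Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The connected subgraph polytope of a graph is the convex hull of the vertex sets that induce connected subgraphs. Rehfeldt, Franz, and Koch gave a compact complete description of this polytope for graphs with independence number at most three.

This article treats every fixed independence number $k$. On the constructive side, we give an exact extended formulation of size $O(n^k)$ for each fixed $k\ge 3$, where $n$ is the number of vertices. We also give one of size $O(n^{4k+1})$ for the much larger class of graphs with asteroidal number at most $k$. On the negative side, we show that the exponent has to grow linearly. There is an absolute constant $c>0$ such that, for every $k$ and all sufficiently large $n$, some $n$-vertex graph with independence number at most $k$ admits no linear extended formulation of size less than $n^{ck}$. Thus the worst-case extension complexity is $n^{\Theta(k)}$ for both parameters, although linear optimization over the polytope is fixed-parameter tractable in the independence number.

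## 1 Introduction

Many selection problems in networks require the chosen vertices to be connected, but attach no cost to the edges that connect them. The basic model is the *maximum-weight connected subgraph problem* (MWCSP). Its input is a graph $G=(V,E)$ with weights $p:V\to\mathbb R$, and it asks for a set $S\subseteq V$ of maximum weight that induces a connected subgraph. Equivalently, one optimizes over the *connected subgraph polytope*
$$P(G):=\operatorname{conv}\{\chi^S \mid S\subseteq V,\ G[S]\text{ is connected}\}.$$

Complete descriptions of $P(G)$ are known when the independence number $\alpha(G)$ is very small. Wang et al. [2017] show that the node-separator formulation is exact if and only if $\alpha(G)\le2$. Rehfeldt et al. [2020, Theorem 17] show that the LP relaxation of the extended Steiner arborescence formulation, $ESA$, projects onto $P(G)$ if $\alpha(G)\le3$. They also observe that this can fail for $\alpha(G)=4$. The compact version of $ESA$ uses one flow per vertex, and has size $\Theta(n^3)$ on graphs with $\alpha(G)\le 3$.

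For $\alpha(G)\le k$, classical tools give a formulation of size $O(n^{2k})$. By Duchet and Meyniel [1982], every connected set has a connected dominating subset with at most $2k-1$ vertices. One can then take the disjunction of Balas [1998] over these subsets.

Algorithmic results suggest that much more might be possible. After contracting adjacent vertices of positive weight, at most $k$ such vertices remain. The algorithm of Buchanan et al. [2018] therefore solves the MWCSP in time $f(k)\,n^{O(1)}$, and one might expect a formulation of the same size. Gajarský et al. [2018] rule out formulations of such size for independent sets of cardinality at most $k$, but that optimization problem is W[1]-hard.

### 1.1 Contribution

The first part of this article extends the compact description of Rehfeldt et al. [2020] in two steps.

- For each fixed $k\ge3$, we give an exact formulation of size $O(n^k)$ for graphs with $\alpha(G)\le k$ (Theorem 3). For $k=3$ this is the order of size of $ESA$.
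- For each fixed $k\ge1$, we give an exact formulation of size $O(n^{4k+1})$ for graphs with asteroidal number at most $k$ (Theorem 6). This class contains all graphs with $\alpha(G)\le k$. For $k\ge 2$ it also contains all interval, permutation, and cocomparability graphs. Its connected sets need not have dominating subsets of bounded size, so the disjunctive argument above does not apply.

The second part shows that both exponents are best possible up to a constant factor: for fixed $k$ and large $n$, graphs with $\alpha(G)\le k$ can require size $n^{ck}$ (Theorem 12). In particular, there is no exact linear formulation of size $f(k)\,n^{O(1)}$ for this class. The bound needs no complexity assumption.

### 1.2 Definitions and notation

All graphs are finite and simple, and $n:=|V|$. For $U\subseteq V$, let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$, and let $N[U]:=U\cup N(U)$. The set of edges with exactly one end in $U$ is $\delta(U)$. A vertex set is *connected* if it is empty or induces a connected subgraph. Components are identified with their vertex sets.

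An independent set $A$ is *asteroidal* if, for each $a\in A$, any two vertices of $A\setminus\{a\}$ are joined by a path in $G-N[a]$. The *asteroidal number* $\operatorname{an}(G)$ is the maximum size of an asteroidal set. Thus $\operatorname{an}(G)\le\alpha(G)$.

For a linear system $F$, we write $\mathcal P(F)$ for its set of solutions. It is an *extended formulation* of $P(G)$ if $proj_x(\mathcal P(F))=P(G)$. Its *size* is its number of inequalities. The *extension complexity* $\operatorname{xc}(P(G))$ is the minimum size of an extended formulation. Our upper bounds also hold for the numbers of variables and equations. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$, but constants in exponents are absolute.

### 1.3 Preliminaries

Section 3 uses two published results.

**Factorization** (Yannakakis [1991]; see Göös et al. [2018, Fact 2]). Take finitely many valid inequalities for a polytope $P$ and finitely many of its vertices. The matrix of their slacks is a sum of at most $\operatorname{xc}(P)+1$ non-negative matrices of rank one.

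**Expanders** (Bollobás [1988]). There is an $\varepsilon>0$ such that, for all sufficiently large even $\ell$, some cubic graph on $\ell$ nodes satisfies $|\delta(U)|\ge\varepsilon|U|$ whenever $|U|\le\ell/2$.

Both formulations of Section 2 rely on the following observation.

**Lemma 1.** *Let $(R,U)$ be a random pair of vertex sets such that $R$ is always connected and $R\subseteq U\subseteq N[R]$. If $\mathbb E\chi^R\le x\le\mathbb E\chi^U$, then $x\in P(G)$.*

*Proof.* Every set between $R$ and $U$ is connected, so the box $[\chi^R,\chi^U]$ lies in $P(G)$. Choose $\theta\in[0,1]^V$ with
$$x(v)=(1-\theta(v))\,\mathbb E\chi^R(v)+\theta(v)\,\mathbb E\chi^U(v)\qquad\text{for all }v\in V.$$
The random point with coordinates $(1-\theta(v))\chi^R(v)+\theta(v)\chi^U(v)$ lies in the box, and its expectation is $x$. □

## 2 Exact formulations

### 2.1 Graphs of bounded independence number

Fix $k\ge3$. The first formulation records a small dominating subset of a solution. The vertices that connect this subset are chosen by separate variables.

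For $H\subseteq V$, let $C(H)$ be the set of common neighbors of all vertices in $H$. Define
$$\mathcal M:=\{H\subseteq V\mid 2\le|H|\le k-1,\ C(H)\ne\emptyset\}.$$
A *skeleton* is a pair $(D,\mathcal H)$ with the following properties:

- $D\subseteq V$ and $1\le|D|\le k$;
- $\mathcal H\subseteq\mathcal M$ is a family of subsets of $D$;
- $G[D]$ becomes connected when each $H\in\mathcal H$ is turned into a clique.

We use a variable $y(D,\mathcal H)$ for each skeleton, and a variable $z(H,s)$ for each $H\in\mathcal M$ and $s\in C(H)$.

**Formulation 1.** *Skeleton Formulation ($SK_k$)*
$$\begin{aligned}
\sum_{(D,\mathcal H)}y(D,\mathcal H)&\le1, &&&&(1)\\
\sum_{s\in C(H)}z(H,s)&=\sum_{(D,\mathcal H):\,H\in\mathcal H}y(D,\mathcal H)&&\text{for all }H\in\mathcal M,&&(2)\\
x(v)&\ge\sum_{(D,\mathcal H):\,v\in D}y(D,\mathcal H)+\sum_{H\in\mathcal M:\,v\in C(H)}z(H,v)&&\text{for all }v\in V,&&(3)\\
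x(v)&\le\sum_{(D,\mathcal H):\,v\in N[D]}y(D,\mathcal H)&&\text{for all }v\in V,&&(4)\\
y,z&\ge0.&&&&(5)
\end{aligned}$$

There are $O(n^k)$ skeletons. Because $|H|\le k-1$, there are also only $O(n^k)$ variables $z$. The next lemma shows that this restriction on $|H|$ loses nothing. Its proof starts with a variant of the greedy procedure of Duchet and Meyniel [1982].

**Lemma 2.** *Let $k\ge 3$ and $\alpha(G)\le k$, and let $S\ne\emptyset$ be connected. Then there are a skeleton $(D,\mathcal H)$ with $D\subseteq S\subseteq N[D]$ and pairwise distinct vertices $s_H\in C(H)\cap(S\setminus D)$, $H\in\mathcal H$.*

*Proof.* Start with $D:=\{t\}$ for some $t\in S$, and $\mathcal H:=\emptyset$. While $S\not\subseteq N[D]$, proceed as follows. Since $S$ is connected, some $s\in S\cap N(D)$ has a neighbor in $S\setminus N[D]$. Let $a\in D$ be adjacent to $s$, and let $J$ be a maximal independent subset of $(S\cap N(s))\setminus N[D]$. Add $H:=J\cup\{a\}$ to $\mathcal H$, set $s_H:=s$, and add $J$ to $D$.

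The set $D$ stays independent. Hence $|D|\le k$, and no $s_H$ lies in $D$. After $s$ has been used, all its neighbors in $S$ lie in $N[D]$, so it is never used again. We are therefore done unless some $H$ has $k$ elements.

In that case, $D=\{t_1,\dots,t_k\}$ has a common neighbor $s\in S$. We discard $\mathcal H$ and construct another skeleton. Note that every independent set of size $k$ dominates $G$.

First, suppose that some $s'\in S\setminus\{s\}$ has two neighbors in $D$, say $t_1$ and $t_2$. Keep $D$. Use the sets $\{t_1,t_2\}$ and $D\setminus\{t_2\}$, with the common neighbors $s'$ and $s$, respectively.

If there is no such $s'$, the sets $K_i:=(S\setminus\{s\})\cap N[t_i]$ partition $S\setminus\{s\}$. Suppose that an edge joins two of them, say $u\in K_1$ and $v\in K_2$. Then $u\ne t_1$ and $v\ne t_2$. The set $\{u,t_2,\dots,t_k\}$ is independent, and thus dominates $G$. Take it in place of $D$. Use the sets $\{u,t_2\}$ and $\{t_2,\dots,t_k\}$, with the common neighbors $v$ and $s$, respectively.

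Finally, suppose that no edge joins two different sets $K_i$. If every $K_i$ contained a non-neighbor of $s$, there would be $k+1$ independent vertices. So we may assume $K_1\subseteq N(s)$. The set $\{s,t_2,\dots,t_k\}$ is then connected and dominates $S$. Take it in place of $D$, with $\mathcal H=\emptyset$. □

**Theorem 3.** *Let $k\ge3$ be fixed. If $\alpha(G)\le k$, then $proj_x(\mathcal P(SK_k))=P(G)$. In particular, $\operatorname{xc}(P(G))=O(n^k)$.*

*Proof.* The zero vector is feasible. For a connected $S\ne\emptyset$, apply Lemma 2. Set $y(D,\mathcal H):=1$ and $z(H,s_H):=1$ for $H\in\mathcal H$, and set all other entries of $y$ and $z$ to zero. Then $(\chi^S,y,z)$ is feasible.

Conversely, let $(x,y,z)$ be feasible. Select the skeleton $(D,\mathcal H)$ with probability $y(D,\mathcal H)$. For each $H\in\mathcal H$, select $s_H\in C(H)$ with probability proportional to $z(H,s_H)$. Set
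$$R:=D\cup\{s_H\mid H\in\mathcal H\},\qquad U:=N[D].$$
With the probability left over in (1), set $R:=U:=\emptyset$.

The set $R$ is connected, and $R\subseteq U\subseteq N[R]$. By (2), the probability that $H\in\mathcal H$ and $s_H=v$ is $z(H,v)$. Thus (3) gives $x\ge\mathbb E\chi^R$, and (4) gives $x\le\mathbb E\chi^U$. Lemma 1 yields $x\in P(G)$. □

### 2.2 Graphs of bounded asteroidal number

Throughout this section, $k\ge1$ is fixed and $\operatorname{an}(G)\le k$. We now build the dominating set one vertex at a time, and remember only a bounded part of it.

A *region* is a component of $G-N[I]$ for some independent set $I$. If $L$ is such a component, then $N(L)\subseteq N(I)$. Moreover, for $t\in L$, the components of $G[L\setminus N[t]]$ are regions for the independent set $I\cup\{t\}$.

A decomposition of this kind is used by Broersma et al. [1999] for independent set problems, and the next lemma follows their idea.

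**Lemma 4.** *Let $I$ be independent, and let $L$ be a component of $G-N[I]$. There is an $A\subseteq I$ with $|A|\le k$ and $N(L)\subseteq N(A)$. In particular, $L$ is a component of $G-N[A]$.*

*Proof.* Choose $A\subseteq I$ minimal with $N(L)\subseteq N(A)$. Each $b\in A$ has a neighbor $v_b\in N(L)$ that has no other neighbor in $A$. For each $a\in A$, the set
$$L\cup\{b,v_b\mid b\in A\setminus\{a\}\}$$
is connected and avoids $N[a]$. Hence $A$ is asteroidal. □

To handle connectivity, we also need to bound the number of connecting vertices next to a region.

**Lemma 5.** *Let $I$ be independent, and let $R$ be an inclusion-wise minimal connected superset of $I$. For every non-empty $A\subseteq I$,*
$$|R\cap N(A)|\le 2|A|-2+k.$$

*Proof.* Let $W:=R\cap N(A)$, and note that $W\cap I=\emptyset$. We first construct a connected set $Q$ with $A\subseteq Q\subseteq R$ and $|Q\cap W|\le2|A|-2$.

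Start with one vertex of $A$. While $A\not\subseteq Q$, add a shortest path in $G[R]$ from $Q$ to $A\setminus Q$. Among the interior vertices of this path, only the first can be adjacent to $A\cap Q$, and only the last can be adjacent to $A\setminus Q$. So each of the at most $|A|-1$ steps adds at most two vertices of $W$.

It remains to show that $|W\setminus Q|\le k$. For $w\in W\setminus Q$, let $K_w$ be the component of $G[R\setminus\{w\}]$ that contains $Q$. By the minimality of $R$, another component $D_w$ contains a vertex $t_w\in I$. Note that $K_w\cap N[t_w]=\emptyset$.

Let $w,w'\in W\setminus Q$ be distinct. Both have a neighbor in $Q$, so $w'\in K_w$ and $w\in K_{w'}$. The connected set $D_{w'}\cup\{w'\}$ therefore avoids $w$ and lies in $K_w$. In particular, $t_{w'}\in K_w$. Hence the vertices $t_w$ are pairwise distinct and form an asteroidal set. □

A *state* is a pair $(L,Z)$, where $L$ is a region, $Z\subseteq N(L)$, and $|Z|\le3k$. The set $Z$ holds boundary vertices that have already been selected. There is also a separate *root state* $r$, for which $L=V$ and $Z=\emptyset$.

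A *move* $\omega$ consists of a state $(L,Z)$, a vertex $t\in L$, and a set $Y\subseteq N(t)\cap L$ such that:

- $|Z\cup Y|\le3k$;
- unless the state is $r$, some vertex of $Y\cup\{t\}$ has a neighbor in $Z$.

Set $R_\omega:=Y\cup\{t\}$ and $U_\omega:=N[t]\cap L$. The *children* of $\omega$ are the states
$$\big(L',\,(Z\cup Y)\cap N(L')\big),\qquad L'\text{ a component of }G[L\setminus N[t]].$$
Let $out(\sigma)$ be the set of moves at the state $\sigma$, and let $in(\sigma)$ be the set of moves that have $\sigma$ as a child. We use one variable $y(\omega)$ per move, in the manner of the dynamic programming formulations of Martin et al. [1990].

**Formulation 2.** *Region Formulation ($RF_k$)*
$$\begin{aligned}
\sum_{\omega\in out(r)}y(\omega)&\le1,&&&&(6)\\
\sum_{\omega\in out(\sigma)}y(\omega)&\le\sum_{\omega\in in(\sigma)}y(\omega)&&\text{for all states }\sigma\ne r,&&(7)\\
\sum_{\omega:\,v\in R_\omega}y(\omega)\le x(v)&\le\sum_{\omega:\,v\in U_\omega}y(\omega)&&\text{for all }v\in V,&&(8)\\
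y&\ge0.&&&&(9)
\end{aligned}$$

By Lemma 4, a move at a non-root state is determined by a set $A$ of at most $k$ vertices, the vertex $t$, and the set $Z\cup Y$. States are counted in the same way. Thus $RF_k$ has size $O(n^{4k+1})$ and can be constructed in polynomial time.

**Theorem 6.** *Let $k\ge1$ be fixed. If $\operatorname{an}(G)\le k$, then $proj_x(\mathcal P(RF_k))=P(G)$. In particular, $\operatorname{xc}(P(G))=O(n^{4k+1})$.*

*Proof.* A *run* starts at $r$. At each state it reaches, it either stops or selects one move and continues at all children of that move. The regions of the children are pairwise disjoint and partition $L\setminus U_\omega$. Hence a run reaches each state at most once, and the sets $U_\omega$ of its moves are pairwise disjoint.

Let $(x,y)$ be feasible. Let $\iota(\sigma)$ be the right-hand side of (7), and set $\iota(r):=1$. Generate a random run as follows. On reaching $\sigma$, select $\omega\in out(\sigma)$ with probability $y(\omega)/\iota(\sigma)$, and stop with the remaining probability. By induction on decreasing $|L|$, each state $\sigma$ is reached with probability $\iota(\sigma)$, and each move $\omega$ is selected with probability $y(\omega)$.

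Let $R$ and $U$ be the unions of the sets $R_\omega$ and $U_\omega$ over the selected moves. Each $R_\omega$ is connected. Except at the root, it has a neighbor in $Z$, and all vertices of $Z$ were selected by ancestor moves. So $R$ is connected, and $R\subseteq U\subseteq N[R]$. Since the sets $U_\omega$ are disjoint, (8) gives $\mathbb E\chi^R\le x\le\mathbb E\chi^U$. Lemma 1 yields $x\in P(G)$.

For the reverse inclusion, note that the zero vector is feasible, and let $S\ne\emptyset$ be connected. Choose a maximal independent subset $I$ of $S$, and a minimal connected set $R^*$ with $I\subseteq R^*\subseteq S$. We construct a run in which every non-root state $(L,Z)$ satisfies
$$L\text{ is a component of }G-N[I']\text{ for some }\emptyset\ne I'\subseteq I,\qquad Z=R^*\cap N(L).\tag{10}$$

At the root, take any $t\in I$ and $Y:=R^*\cap N(t)$. Lemma 5 gives $|Y|\le k$. So this is a move, and its children satisfy (10).

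Now consider a state satisfying (10). If $S\cap L=\emptyset$, stop. Otherwise, observe that $N(L)\subseteq N(I')$ contains no vertex of $I$. Since $I$ dominates $S$, it follows that $I\cap L$ dominates $S\cap L$. In particular, $R^*$ meets $L$.

The connected set $R^*$ also contains $I'$, which lies outside $L$. Therefore some $v\in R^*\cap L$ has a neighbor in $Z$. Choose $t\in I\cap L$ with $v\in N[t]$, and set $Y:=R^*\cap N(t)\cap L$. Then $v\in Y\cup\{t\}$. For the set $A\subseteq I'$ from Lemma 4,
$$Z\cup Y\subseteq R^*\cap N(A\cup\{t\}).$$
Lemma 5 gives $|Z\cup Y|\le2(k+1)-2+k=3k$. We have thus found a move. Each child region $L'$ satisfies $N(L')\subseteq N(L)\cup(N(t)\cap L)$, so (10) is preserved.

All sets $R_\omega$ of this run lie in $S$, and they are pairwise disjoint because $R_\omega\subseteq U_\omega$. Every vertex lies in some $U_\omega$ or in a region at which the run stops. Hence the sets $U_\omega$ cover $S$. If $y$ is the incidence vector of the selected moves, then $(\chi^S,y)$ is feasible. □

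In particular, the MWCSP can be solved in polynomial time on every class of graphs with bounded asteroidal number.

## 3 A lower bound for all linear formulations

This section shows that the linear growth of the exponents in Theorems 3 and 6 cannot be avoided. We construct valid inequalities whose slack counts the violated equations of an unsatisfiable parity system, minus one. Göös et al. [2018] use this function for independent set polytopes.

The bound on $\alpha(G)$ causes an additional difficulty: in our construction, the slack takes the desired value only on a vanishing fraction of the matrix entries. We therefore begin with a lemma that needs only these entries.

### 3.1 A lifting lemma for sparse supports

Let $X$ and $Y$ be finite sets with their uniform probability measures. Call a distribution $\mu$ on $X\times Y$ *$\lambda$-mixing* if both marginals are uniform and
$$\big|\mathbb E_{(a,b)\sim\mu}[g(a)h(b)]\big|\le\lambda\|g\|_2\|h\|_2$$
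for all functions $g$ and $h$ of mean zero.

Let $\mu_{+1}$ and $\mu_{-1}$ be $\lambda$-mixing, and let $F$ be a set of $m$ coordinates. For $z\in\{\pm1\}^F$, let $\mu_z:=\bigotimes_{e\in F}\mu_{z_e}$, a distribution on $X^F\times Y^F$. All expectations over $z$ are uniform.

The distinction between dense and non-dense sets in the next proof comes from the lifting theorems of Göös et al. [2016] and Kothari et al. [2017]. Those theorems concern gadgets that are defined on all of $X\times Y$. An extremal argument lets us work with sparse supports.

**Lemma 7.** *Let $d\ge0$ be an integer. Let $\varphi:\{\pm1\}^F\to[-M,M]$ have mean at least $\eta>0$ on every subcube obtained by fixing at most $d$ coordinates. Let $K\ge16$ satisfy*
$$M\big((1+\lambda K)^m-1\big)\le\eta.\tag{11}$$
*Then all $g:X^F\to[0,1]$ and $h:Y^F\to[0,1]$ satisfy*
$$\mathbb E_z\Big[\varphi(z)\,\mathbb E_{(a,b)\sim\mu_z}[g(a)h(b)]\Big]\ge-M\big(4/\sqrt K\big)^{d+1}.$$

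*Proof.* By bilinearity, it suffices to consider indicator functions. Write $\operatorname{vol}$ for the uniform probability measure, and set $\theta:=4/\sqrt K\le1$.

For $I\subseteq F$, $\rho\in\{\pm1\}^I$, $A\subseteq X^{F\setminus I}$, and $B\subseteq Y^{F\setminus I}$, define
$$\Phi_\rho(A,B):=-\mathbb E_{z\in\{\pm1\}^{F\setminus I}}\big[\varphi(\rho,z)\,\mu_z(A\times B)\big].$$
Let $\kappa(\rho)$ be the smallest non-negative number such that
$$\Phi_\rho(A,B)\le\kappa(\rho)\big(\operatorname{vol}(A)\operatorname{vol}(B)\big)^{1/4}\qquad\text{for all }A,B.$$
We prove by downward induction on $|I|$ that
$$\kappa(\rho)\le M\theta^{\,d+1-|I|}.\tag{12}$$
The case $I=\emptyset$ gives the lemma.

Since $\mu_z(A\times B)\le\min\{\operatorname{vol}(A),\operatorname{vol}(B)\}$, we always have $\kappa(\rho)\le M$. This proves (12) for $|I|>d$.

So assume $|I|\le d$ and $\kappa:=\kappa(\rho)>0$. Choose non-empty sets $A$ and $B$, of volumes $u$ and $v$, with $\Phi_\rho(A,B)=\kappa(uv)^{1/4}$. For $J\subseteq F\setminus I$ and $\xi\in X^J$, let $A_\xi\subseteq X^{F\setminus(I\cup J)}$ be the section of $A$ at $\xi$. Define $B_\zeta$ for $\zeta\in Y^J$ in the same way, and set
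$$r_J:=\max\Big\{\max_\xi\frac{\operatorname{vol}(A_\xi)}u,\ \max_\zeta\frac{\operatorname{vol}(B_\zeta)}v\Big\}.$$

**Claim.** *There is a non-empty $J$ with $r_J>K^{|J|}$.*

*Proof.* Suppose not. The operator $h\mapsto\mathbb E_{\mu_{\pm1}}[h(b)\mid a]$ is the sum of the averaging operator and an operator of norm at most $\lambda$. Expand the tensor product of these sums over $F\setminus I$, and apply the associated bilinear form to the indicator functions of $A$ and $B$. Index the terms by the set $J$ of coordinates in which the second summand is taken.

The term for $J=\emptyset$ is $uv$. The functions $\xi\mapsto\operatorname{vol}(A_\xi)$ and $\zeta\mapsto\operatorname{vol}(B_\zeta)$ have $2$-norms at most $u\sqrt{r_J}$ and $v\sqrt{r_J}$. So the term for $J$ has absolute value at most $(\lambda K)^{|J|}uv$. Consequently,
$$|\mu_z(A\times B)-uv|\le\big((1+\lambda K)^m-1\big)uv\qquad\text{for all }z.$$
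Since $\varphi(\rho,\cdot)$ has mean at least $\eta$, (11) gives $\Phi_\rho(A,B)\le0$. This contradicts $\kappa>0$. □

*(Proof of Lemma 7 continued.)* Take $J$ from the claim, and let $r:=r_J$. By symmetry, assume $\operatorname{vol}(A_\xi)=ru$ for some $\xi\in X^J$. Set $A':=\{a\in A\mid a_J=\xi\}$ and $\pi:=|X|^{-|J|}$, so that $\operatorname{vol}(A')=\pi ru$. The definition of $\kappa$, applied to $A\setminus A'$ and $B$, gives
$$\Phi_\rho(A',B)\ge\kappa(uv)^{1/4}\big(1-(1-\pi r)^{1/4}\big)\ge\kappa(uv)^{1/4}\,\frac{\pi r}4.\tag{13}$$

Let $\kappa'$ be the maximum of $\kappa(\rho,z_J)$ over $z_J\in\{\pm1\}^J$. Conditioning on the coordinates in $J$ gives
$$\Phi_\rho(A',B)=\mathbb E_{z_J}\sum_{\zeta\in Y^J}\mu_{z_J}(\xi,\zeta)\,\Phi_{(\rho,z_J)}(A_\xi,B_\zeta)\le\pi\kappa'(ru\cdot rv)^{1/4}.\tag{14}$$
From (13) and (14) we obtain $\kappa\le4r^{-1/2}\kappa'\le\theta^{|J|}\kappa'$. The induction hypothesis now yields (12). □

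### 3.2 Parity constraints

Let $\Gamma$ be a cubic expander as in Section 1.3, with $\ell\equiv2\pmod4$ nodes. Its edge set $F$ has $m=3\ell/2$ elements, and $m$ is odd. Orient $\Gamma$ arbitrarily. For a node $j$ and $z\in\{\pm1\}^F$, define
$$\psi_j(z):=(-1)^{\operatorname{indeg}(j)}\prod_{e\in\delta(j)}z_e,\qquad f(z):=|\{j\mid\psi_j(z)=-1\}|-1.$$
Let $d$ be the largest integer smaller than $\varepsilon\ell/4$. The next lemma is the standard dual certificate for such parity systems, see Grigoriev [2001]. We include its short proof.

**Lemma 8.** *There is a $\varphi:\{\pm1\}^F\to[-2^\ell,2^\ell]$ with $\mathbb E[\varphi f]\le-1/2$ that has mean at least $1/\ell$ on every subcube obtained by fixing at most $d$ coordinates.*

*Proof.* For a node set $U$, let $\psi_U:=\prod_{j\in U}\psi_j$. Up to sign, $\psi_U$ equals $\prod_{e\in\delta(U)}z_e$. Moreover, $\psi_U\psi_{U'}=\psi_{U\triangle U'}$. Define
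$$\varphi_0:=\sum_{|U|<\ell/2}\psi_U,\qquad\varphi:=\varphi_0+1/\ell.$$
Then $|\varphi|\le2^\ell$. Since $\Gamma$ is connected, $\mathbb E\psi_U=0$ unless $U=\emptyset$ or $U=V(\Gamma)$. Hence $\mathbb E\varphi_0=1$, and $\mathbb E[\varphi_0\psi_j]=1$ for all $j$. From $f=\sum_j(1-\psi_j)/2-1$ we get
$$\mathbb E[\varphi f]=-1+(\ell/2-1)/\ell\le-1/2.$$

Now fix the coordinates in a set $I$ with $|I|\le d$. The mean of $\varphi_0$ on the resulting subcube is $\sum_{U\in\mathcal U}\psi_U$, where
$$\mathcal U:=\{U\mid |U|<\ell/2,\ \delta(U)\subseteq I\}.$$
By expansion, each $U\in\mathcal U$ has $|U|\le d/\varepsilon<\ell/4$. So $\mathcal U$ is a group under symmetric difference. On the subcube, $U\mapsto\psi_U$ is a character of this group. The sum is therefore $0$ or $|\mathcal U|$. □

### 3.3 The graphs and their valid inequalities

Let $q$ be a power of two, and let $X:=\mathbb F_q^7$. Define
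$$\gamma(\tau):=(1,\tau,\dots,\tau^6)\quad\text{for }\tau\in\mathbb F_q,\qquad w:=(0,\dots,0,1).$$
Let $Y$ be the set of affine lines in $X$ that have one of the directions $\gamma(\tau)$. This incidence structure is due to Wenger [1991], and its spectrum is known, see Cioabă et al. [2014].

Let $\mu_{+1}$ be uniform on the pairs $(a,b)\in X\times Y$ with $a\in b$. Let $\mu_{-1}$ be uniform on the pairs with $a+w\in b$.

Further, let $\Sigma_i$ be the set of sums of $i$ vectors of the form $t\gamma(\tau)$ with $t,\tau\in\mathbb F_q$. Thus $0\in\Sigma_1\subseteq\Sigma_2\subseteq\cdots$. Define a graph $G_0$ on $X$ in which distinct points $a,a'$ are adjacent if and only if $a+a'\notin w+\Sigma_2$.

**Lemma 9.** *The following statements hold.*

1. *Both $\mu_{+1}$ and $\mu_{-1}$ are $\sqrt{6/q}$-mixing.*
2. *$\alpha(G_0)\le2$, and every line in $Y$ is a clique of $G_0$.*
3. *For each $a\in X$, the sets $a+\Sigma_1$ and $a+w+\Sigma_1$ are disjoint, and no edge of $G_0$ joins them.*

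*Proof.* Every line has $q$ points and every point lies on $q$ lines, so the marginals are uniform. Let $T$ be the operator $h\mapsto\mathbb E_{\mu_{+1}}[h(b)\mid a]$. Then $TT^*$ is the transition operator of the walk $a\mapsto a+t\gamma(\tau)$ with uniform $t$ and $\tau$. The additive characters of $X$ form an eigenbasis. The character indexed by $\xi\in X$ has eigenvalue $\Pr_\tau[\xi^T\gamma(\tau)=0]$. For $\xi\ne0$ this is at most $6/q$, since $\xi^T\gamma(\tau)$ is a non-zero polynomial in $\tau$ of degree at most six. This proves the first statement for $\mu_{+1}$. Translation by $w$ gives it for $\mu_{-1}$.

Next, we show that $w\notin\Sigma_6$. Given $\tau_1,\dots,\tau_6$, let $\xi$ be the coefficient vector of the polynomial $\prod_i(\tau-\tau_i)$. Then $\xi^T\gamma(\tau_i)=0$ for all $i$, whereas $\xi^Tw=1$.

If three points were independent, adding their three pairwise sums would give $0\in w+\Sigma_6$, because the characteristic is two. If two points of a line were non-adjacent, then $w\in\Sigma_3$. Both are impossible, which proves the second statement.

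Finally, the sum of a point of $a+\Sigma_1$ and a point of $a+w+\Sigma_1$ lies in $w+\Sigma_2$. This set does not contain $0$, and the third statement follows. □

We now define a graph $G_{\ell,q}$.

- For each $e\in F$, take a copy of $G_0$ with vertex set $X_e$. No edges join different copies.
- For each node $j$ of $\Gamma$, with $\delta(j)=\{e_1,e_2,e_3\}$, and each triple in $X_{e_1}\times X_{e_2}\times X_{e_3}$, add a new vertex adjacent to the three points of the triple. We call it a *connector*, and call these points its *attachments*.
- Make the set of all connectors a clique.

This graph is connected and has $mq^7+\ell q^{21}$ vertices. By Lemma 9,
$$\alpha(G_{\ell,q})\le2m+1=3\ell+1.\tag{15}$$

Each $a\in X^F$ defines vertex weights as follows. In $X_e$, let $C_e^+:=a_e+\Sigma_1$ and $C_e^-:=a_e+w+\Sigma_1$. Call $a_e$ and $a_e+w$ *terminals*. Give the points of $C_e^-$ the *sign* $-1$, and all other points of $X_e$ the sign $+1$. With $\Lambda:=\ell+1$, set
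$$p_a(v):=\begin{cases}
\Lambda&\text{if $v$ is a terminal},\\
0&\text{if $v\in C_e^+\cup C_e^-$ is not a terminal},\\
-\Lambda&\text{if }v\in X_e\setminus(C_e^+\cup C_e^-),\\
-1&\text{if $v$ is a connector whose attachments have sign product }+1,\\
-2&\text{if $v$ is any other connector}.
\end{cases}$$

**Proposition 10.** *For each $a\in X^F$, the inequality $p_a^Tx\le(2m-1)\Lambda$ is valid for $P(G_{\ell,q})$.*

*Proof.* Let $S$ be connected. The inequality holds for $\chi^S$ if $S$ misses a terminal or contains a point of weight $-\Lambda$. Assume that neither is the case. We have to show that the connectors in $S$ have total weight at most $-(\ell+1)$.

The $2m=3\ell$ sets $C_e^\pm$ all meet $S$. They are pairwise disjoint, and no edge joins two of them. Hence each of them contains an attachment of a connector in $S$. It follows that $S$ has at least $\ell$ connectors. If it has more, we are done.

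If it has exactly $\ell$, their $3\ell$ attachments consist of one point from each set $C_e^\pm$. The product of all their signs is $(-1)^m=-1$. So some connector in $S$ has weight $-2$. □

Next, each $b\in Y^F$ defines a connected set. Fix a point $u(\beta)$ on every line $\beta\in Y$. For each node $j$, consider the connector at $j$ whose attachment in $X_e$ is $u(b_e)$ if $e$ leaves $j$, and $u(b_e)+w$ if $e$ enters $j$. Let $S_b$ consist of these $\ell$ connectors and, for each $e\in F$, the two lines $b_e$ and $b_e+w$ in $X_e$.

Each of these lines is a clique and contains an attachment of a chosen connector. So $S_b$ is connected. Define the slack
$$s(a,b):=(2m-1)\Lambda-p_a^T\chi^{S_b}.$$

**Lemma 11.** *If $(a,b)$ lies in the support of $\mu_z$, then $s(a,b)=f(z)$. Moreover, all $a$ and $b$ satisfy $0\le s(a,b)\le\Lambda(2m+2mq+\ell)$.*

*Proof.* If $z_e=+1$, then $a_e\in b_e\subseteq C_e^+$ and $a_e+w\in b_e+w\subseteq C_e^-$. If $z_e=-1$, the two lines exchange their roles. So $S_b$ contains all terminals, and all its other points have weight $0$.

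The point $u(b_e)$ has sign $z_e$, and $u(b_e)+w$ has sign $-z_e$. The sign product of the connector at $j$ is therefore $\psi_j(z)$. Hence
$$p_a^T\chi^{S_b}=2m\Lambda-\ell-(f(z)+1),$$
which gives $s(a,b)=f(z)$.

The general bounds follow from Proposition 10, from $p_a\ge-\Lambda$, and from $|S_b|=2mq+\ell$. □

### 3.4 The size bound

We can now combine the three ingredients.

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$ and every $n$ that is sufficiently large in terms of $k$, there is a connected graph $G$ on $n$ vertices with*
$$\alpha(G)\le k\qquad\text{and}\qquad\operatorname{xc}(P(G))\ge n^{ck}.$$

*Proof.* First fix $\ell$ as in Section 3.2, and let $q$ grow. Implicit constants may depend on $\ell$. Let $\Delta$ be the largest slack $s(a,b)$. By Lemma 11, $\Delta=O(q)$.

In a sum of non-negative matrices, no summand has an entry larger than the largest entry of the sum. After scaling, the factorization theorem therefore gives
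$$s(a,b)=\Delta\sum_{i=1}^{t}g_i(a)h_i(b),\qquad t\le\operatorname{xc}(P(G_{\ell,q}))+1,$$
where all $g_i$ and $h_i$ take values in $[0,1]$.

Take $\varphi$ from Lemma 8, and set $M:=2^\ell$, $\eta:=1/\ell$, and $\lambda:=\sqrt{6/q}$. Condition (11) holds for $K:=c_\ell\sqrt q$, where $c_\ell>0$ is a sufficiently small constant that depends only on $\ell$. For large $q$ we also have $K\ge16$. Lemmas 7, 8, and 11 give
$$-\frac12\ \ge\ \mathbb E_z[\varphi(z)f(z)]\ =\ \mathbb E_z\big[\varphi(z)\,\mathbb E_{\mu_z}[s(a,b)]\big]\ \ge\ -t\,\Delta\,2^\ell\big(4/\sqrt K\big)^{d+1}.$$
Hence $t=\Omega(q^{(d+1)/4-1})$. Since $d+1\ge\varepsilon\ell/4$, we obtain
$$\operatorname{xc}(P(G_{\ell,q}))=\Omega\big(q^{\varepsilon\ell/16-1}\big).\tag{16}$$

Now let $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. Choose the largest $\ell\equiv2\pmod4$ with $3\ell+1\le k$. Then $\ell\ge k/3-5$. Given a large $n$, let $q$ be the largest power of two with $mq^7+\ell q^{21}\le n$. Then $q=\Omega(n^{1/21})$.

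Obtain an $n$-vertex graph $G$ from $G_{\ell,q}$ by adding vertices without attachments to the clique of connectors. The graph $G$ is connected, and $\alpha(G)\le k$ as in (15). Setting the new variables to zero shows that $P(G_{\ell,q})$ is a face of $P(G)$. So (16) gives
$$\operatorname{xc}(P(G))=\Omega\big(n^{(\varepsilon\ell/16-1)/21}\big).$$
For $k_0$ large enough, this exponent is strictly greater than $\varepsilon k/2000$.

For $k<k_0$, take the complete graph. Its polytope has dimension $n$, and thus extension complexity at least $n$. The theorem follows with $c:=\min\{\varepsilon/2000,\,1/k_0\}$. □

Together with Theorems 3 and 6 and the inequality $\operatorname{an}(G)\le\alpha(G)$, this yields:

**Corollary 13.** *For fixed $k$ and sufficiently large $n$, the maximum of $\operatorname{xc}(P(G))$ over all $n$-vertex graphs with $\alpha(G)\le k$ is $n^{\Theta(k)}$. The same holds for the graphs with $\operatorname{an}(G)\le k$.*

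The failure of $ESA$ at independence number four is thus an instance of a general limit. No family of linear formulations of size $O(n^b)$ is exact for all graphs with $\alpha(G)\le k$ once $k>b/c$.

## 4 Conclusion

This article has given compact complete descriptions of the connected subgraph polytope for every fixed independence number and, more generally, for every fixed asteroidal number. For both parameters, the smallest possible exponent of the size has been determined up to a constant factor. In particular, the fixed-parameter algorithms for the MWCSP have no counterpart among linear extended formulations of $P(G)$.

The exact exponent remains open. For $\alpha(G)\le k$ and $k\ge3$, it lies between $ck$ and $k$, and the constant $c$ obtained here is small.
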